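# The Vapnik-Chervonenkis Dimension of Threshold Networks with Arbitrary Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of linear threshold units whose architecture is an arbitrary acyclic graph, with $N$ processing units and $W$ weights. We prove that if every fan-in is at least a constant times $\log^7W$, then the Vapnik-Chervonenkis dimension is $\Omega(W)$, whatever the depth and the wiring, and even if the inputs are binary. If the fan-ins $d_1\ge\dots\ge d_N$ are also at least a fixed power of $N$, the dimension is $\Theta(\sum_i d_i\log(1+i))$, so its order does not depend on the wiring. Both results come from one lower bound, which for binary inputs is best possible for every sequence of fan-ins to which it applies. In contrast, when the minimum fan-in is of order $\log W$, it is NP-hard to approximate the dimension within some fixed power of $W$.

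## 1 INTRODUCTION

A common rule of thumb says that a neural network needs about as many training examples as it has weights. This paper asks for which architectures the rule is a theorem. We work in the probably approximately correct model, where the number of examples needed to learn a class of functions is governed by the following quantity [2].

**Definition 1** *A class $H$ of $\{0,1\}$-valued functions* **shatters** *a finite set if every $\{0,1\}$-valued function on that set is the restriction of a member of $H$. The* **VC-dimension** $\mathrm{VCdim}(H)$ *is the supremum of the sizes of the shattered sets.*

Baum and Haussler [3] proved that every threshold architecture with $N$ processing units and $W$ weights has VC-dimension $O(W\log N)$. The known lower bounds are much less general. Bartlett [1] obtained $\Omega(W)$ for all two-layer architectures with real inputs, and for many completely connected architectures with two or three layers. He asked which classes of architectures need the factor $\log N$, and suggested that his bound for binary inputs should extend to limited connectivity.

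Maass [4] constructed three-layer networks with binary inputs and VC-dimension $\Omega(W\log W)$. Sakurai [5] obtained this order for completely connected two-layer networks with real inputs (see also [6, Chapter 6]). The nearly tight lower bounds for piecewise linear units in [7] likewise use specially chosen architectures. For completely connected threshold networks of any depth, Baldi and Vershynin [8] estimated the number of computable functions. Vershynin [9] showed that, if their widths are at least of order $\log^5W$, they shatter $\Omega(W'/\log^5W')$ points, where $W'$ counts the weights in the deeper layers. His points need only be separated unit vectors, but his construction uses complete connectivity. We know of no earlier bound of order $W$ for arbitrarily connected networks with more than two layers.

Here we allow any acyclic graph. Suppose its fan-ins $d_1\ge\dots\ge d_N$ are at least a constant times $\log^7W$. We show that, with binary or real inputs, the VC-dimension is

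$$\Omega\Big(\sum_i d_i\log\big(1+\min(i,d_i)\big)\Big).$$

This is always $\Omega(W)$. When the fan-ins are at least a fixed power of $N$, it matches the upper bound obtained by counting. In particular, if such fan-ins are equal, *every* wiring has VC-dimension $\Theta(W\log N)$.

Section 2 shows how a unit with binary inputs can imitate many units with integer inputs. Section 3 proves the lower bound. Section 4 shows that it cannot be improved, and that the wiring does matter when the fan-in is smaller than every power of $N$. Section 5 proves the hardness result for logarithmic fan-in, and Section 6 lists what remains open.

### 1.1 NOTATION

**Definition 2** *An* **architecture** $A=(U,C)$ *is a finite directed acyclic graph with at least one edge and exactly one sink, the* **output unit** $o$. *The sources form the set $U_0$ of* **input units**, *and the other vertices are* **processing units**. *If $(u,v)\in C$ we say that $u$* **feeds** $v$. *The* **fan-in** *of $v$ is the number of units that feed it.*

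*In a threshold network with this architecture, each processing unit has an affine function of the outputs of the units that feed it. It outputs 1 (it* **fires***) if that function is nonnegative, and outputs 0 otherwise. We write $T_{\mathbb B}(A)$ and $T_{\mathbb R}(A)$ for the classes of functions computed at $o$ on binary and real inputs.*

We let $N$ be the number of processing units and $W=|C|$. Logarithms are to base 2. Implied constants are absolute unless we say otherwise. For a nonincreasing sequence $d$ of positive integers, put

$$\Phi(d)=\sum_i d_i\log\big(1+\min(i,d_i)\big),\qquad \Psi(d)=\sum_i d_i\log(1+i).$$

We use two standard facts [6]. Thresholding a $D$-dimensional vector space of functions at zero gives a class of VC-dimension at most $D$. By Sauer's lemma, a class of VC-dimension at most $D$ classifies $M$ points in at most $\sum_{j\le D}\binom Mj$ ways. For $M\ge1$, the binomial theorem and the entropy bound give

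$$\sum_{j\le D}\binom Mj\le x^{-D}e^{xM}\quad(0<x\le1),\tag{1}$$

$$\sum_{j\le M/64}\binom Mj<2^{M/8}.\tag{2}$$

## 2 LINES, TAGS AND QUERIES

The logarithmic factor will come from unions of lines. Bounds of order $k\log k$ for $k$-fold unions are due to Eisenstat [10] for lines, and to Csikós, Mustafa and Kupavskii [11] for halfspaces. We need a version with small integer coordinates and fixed slopes.

**Lemma 3** *For each $k\ge1$ there are a set $Y_k\subseteq\{0,\dots,4k\}^2$ of size $\Omega(k\log(1+k))$ and integers $\alpha_1,\dots,\alpha_k$ with the following property. Every subset of $Y_k$ is the intersection of $Y_k$ with a union of $k$ lines $y_2=\alpha_iy_1+\beta_i$, for some integers $\beta_i$.*

**Proof** A spare line can be placed off the grid, and a single point suffices for bounded $k$. So we may assume $k=4^r$ with $r\ge5$. Let the slopes take each value in $\{0,\dots,2^r-1\}$ equally often. Choose the intercepts independently and uniformly from $\{0,\dots,2k-1\}$. Each line meets the grid $Z=\{0,\dots,r-1\}\times\{0,\dots,4k-1\}$ in $r$ points, which we call a segment. Let $X$ be the union of the $k$ segments.

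For $X_0\subseteq Z$, let $p_i(X_0)$ be the fraction of intercepts whose segment of slope $\alpha_i$ lies in $X_0$, and let $p(X_0)$ be the mean of these fractions. Then

$$\Pr(X=X_0)\le\prod_ip_i(X_0)\le p(X_0)^k.$$

The expectation of $p(X)$ is the probability that one more segment, with uniformly random slope and intercept, lies in $X$. It equals one of the first $k$ segments with probability at most $2^{-r-1}$. Otherwise its points must be covered by $r$ different segments, which has probability at most $k^r(2k)^{-r}=2^{-r}$.

By Markov's inequality, $p(X)\le2^{2-r}$ with probability at least $1/2$. Hence $X$ takes at least $2^{(r-2)k-1}\ge2^{|Z|/8}$ values. By Sauer's lemma and (2), these unions shatter a set of more than $|Z|/64=rk/16$ points. □

An integer point $y$ lies on such a line exactly when $1/2-(y_2-\alpha y_1-\beta)^2\ge0$. This expression is an affine function of the five integers

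$$a(y)=(y_1,\ y_2,\ y_1^2,\ y_1y_2,\ y_2^2).$$

We want one unit with binary inputs to store a number of these functions proportional to its fan-in. Binary expansions would lose a logarithmic factor. Instead we use a real analogue of the codes with orthogonal parity checks from majority-logic decoding [12].

Fix a positive integer $L$. Let $s=\lceil6\sqrt L\rceil$, and let $q$ be a prime with $100sL\le q\le200sL$. Then $q\le s^4$ and $q^2=O(L^3)$. Let $P=\mathbb F_q^2$ be the affine plane.

**Definition 4** *An* **index set** *is a set $J=P^t\times\{0,1\}^{t'}$ with $t\ge1$, $t'\ge0$ and $|J|\le2^L$. Let $j\in J$, and let $m=\sum_{r=1}^tm_rs^{r-1}$ with $0\le m_r<s$. The set $\Gamma(j,m)$ consists of those $j'\in J$ that have the same binary coordinates as $j$ and satisfy the following for each $r\le t$: the points $j'_r$ and $j_r$ are distinct, and the line through them has slope $m_r$.*

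*A* **query** *is a triple $(J,j,a)$ with $j\in J$ and $a\in\{0,\dots,s^t\}^5$.*

*A* **tag** *is a pair $(\tau,\xi)$ with $\tau\in\{0,\dots,5\}$ and $\xi\in P^L\times\{0,1\}^L$. Its* **$J$-part** *is $(\tau,\xi_J)$, where $\xi_J\in J$ consists of the first $t$ plane coordinates and the first $t'$ binary coordinates of $\xi$. The tag* **matches** *the query if $\tau=0$ and $\xi_J=j$, or if $\tau\ge1$ and $\xi_J\in\Gamma(j,m)$ for some $m<a_\tau$.*

A threshold unit can test for a match by reading few bits.

**Lemma 5** *Queries can be encoded by binary vectors of a common length $O(L^4)$ so that the following holds. Each tag has a homogeneous linear form that is at least $1/2$ on the queries it matches, and at most $-1/2$ on all other queries.*

**Proof** The encoding contains a constant 1 and the binary expansions of $a_1,\dots,a_5$. For each of the $2L$ coordinates of $\xi$, it also contains a block with one bit for each possible value of that coordinate. If $J$ uses the coordinate, only the bit for its value in $j$ is set. Otherwise the block is zero. The length is $O(Lq^2)=O(L^4)$, and a linear form can charge any desired cost to each value of each coordinate in use.

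If $\tau=0$, charge 1 for each coordinate at which $j$ differs from $\xi$, and take $1/2$ minus the total cost.

If $\tau\ge1$, charge $m_rs^{r-1}$ for the $r$-th plane coordinate when $j_r\ne\xi_r$ and their line has a slope $m_r\in\{0,\dots,s-1\}$. Charge nothing for a binary coordinate that agrees, and charge $2^L$ in all other cases. Take $a_\tau-1/2$ minus the total cost. Since $a_\tau\le2^L$, this form has the required signs. □

**Lemma 6** *Let $J$ be an index set. Suppose each element $u$ of a finite set has a tag, and the $J$-parts of these tags include all but at most $|J|/100$ elements of $\{0,\dots,5\}\times J$. Then there is a set $J'\subseteq J$, with $|J'|\ge|J|/2$, that has the following property. For any affine functions $f_j:\mathbb R^5\to\mathbb R$ $(j\in J')$, there are reals $\omega_u$ and $\theta$ such that, for every query $(J,j,a)$, the quantity*

$$\sum_{u\text{ whose tag matches }(J,j,a)}\omega_u\ -\ \theta$$

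*equals $f_j(a)$ if $j\in J'$, and is negative otherwise.*

**Proof** Keep one $u$ for each $J$-part that occurs, and give the rest weight zero. We must then choose functions $w_0,\dots,w_5:J\to\mathbb R$, with $w_\tau(j)=0$ whenever $(\tau,j)$ does not occur.

For $\tau\ge1$, require also that $w_\tau$ sums to zero along every line of slope $0,\dots,s-1$ in every plane coordinate, the other coordinates being fixed. These are $ts|J|/q\le|J|/100$ linear conditions. Summing over one coordinate at a time, they give

$$\sum_{j'\in\Gamma(j,m)}w_\tau(j')=(-1)^tw_\tau(j).$$

For fixed $j$ the sets $\Gamma(j,m)$ are disjoint. The quantity in the lemma is therefore

$$w_0(j)+(-1)^t\sum_{\tau=1}^5a_\tau w_\tau(j)-\theta.$$

For each $\tau\ge1$, the permitted functions $w_\tau$ form a subspace of codimension at most $|J|/50$. So there is a set of at least $49|J|/50$ indices on which their values can be prescribed freely. Let $J'$ consist of the indices $j$ that lie in all five of these sets and for which $(0,j)$ occurs. Then $|J'|\ge|J|/2$.

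For $j\in J'$, make $(-1)^tw_\tau(j)$ equal to the coefficient of $a_\tau$ in $f_j$. Next choose $\theta>s^t\sum_{\tau\ge1}\max|w_\tau|$. Finally, put $w_0(j)=\theta+f_j(0)$ on $J'$ and $w_0(j)=0$ elsewhere. □

## 3 NETWORKS WITH LARGE FAN-IN

The main theorem places no condition on the units outside a chosen set $V$.

**Theorem 7** *There are absolute constants $c,K>0$ such that the following holds. Let $A$ be any architecture, and let $L=\lceil\log 2W\rceil$. Let $V$ be a nonempty set of processing units, each fed by at least $KL^7$ units of $V\cup U_0$, and let $d_1\ge\dots\ge d_n$ be the numbers of such units that feed the members of $V$. Then*

$$\mathrm{VCdim}(T_{\mathbb B}(A))\ge c\,\Phi(d)\ge c\sum_id_i.$$

For a two-layer architecture, we can take $V$ to be the first-layer units of fan-in at least $KL^7$. This gives the extension to limited connectivity suggested in [1] for all such units.

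As in the method of defining sets [1], the shattered set is a union of pieces, each controlled by its own units. The difficulty is that a unit may be needed to supply inputs to some units while also being the only way for others to reach the output. We therefore let its role depend on the point being classified. A few units broadcast a short address that announces the roles. Addressing in completely connected networks appears in [8]. We also use the heavy path decomposition of Sleator and Tarjan [13], and the random colouring argument for domatic partitions [14].

**Proof** The constant $K$ is chosen last, large enough for the inequalities below.

Write $V=\{v_1,\dots,v_n\}$, where $v_i$ corresponds to $d_i$. For each $h\ge0$ with $2^h\le n$, put

$$V_h=\{v_i:2^{h-1}<i\le2^h\},\qquad D_h=d_{2^h},\qquad\lambda_h=\log\big(1+\min(2^h,D_h)\big).$$

Then $h\le L-1$, $1\le\lambda_h\le L$ and $|V_h|\ge2^{h-1}$. Say that each unit of $V_h$ has *worth* $D_h\lambda_h$, and let $\Lambda$ be the total worth. The terms of $\Phi(d)$ with $2^h\le i<2^{h+1}$ sum to at most $2^{h+1}D_h\lambda_h$, so $\Lambda\ge\Phi(d)/4$. It suffices to shatter $\Omega(\Lambda)$ points.

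**Routes to the output.** Fix a topological order of the units. For each processing unit $u\ne o$, let $\sigma(u)$ be the *last* member of $V$ that $u$ feeds. If there is none, let $\sigma(u)$ be any unit that $u$ feeds. The *route* of $u$ is the path $u,\sigma(u),\sigma^2(u),\dots,o$. Let $T$ be the set of units on the routes of members of $V$. Other processing units will not be used. If $u\in T$ and $\sigma(u)=w$, call $u$ a *tributary* of $w$.

For $u\in T$, let $\mu(u)$ be the sum of $1/(i(i+1))$ over all $i$ such that $u$ lies on the route of $v_i$. Call the edge $(u,\sigma(u))$ *heavy* if $\mu(u)>\mu(\sigma(u))/2$, and *light* otherwise. At most one heavy edge enters any unit. The heavy edges thus partition $T$ into paths, possibly single units, which we call *strands*.

The *level* of a unit of $T$ is the number of light edges on its route. It is constant on each strand. Along a route, $\mu$ never decreases, at least doubles at each light edge, and is at most 1. So a unit of $V_h$ has level at most $2h+1$, and every level is less than $2L$. A route meets at most one strand of each level. We also regard each input unit as a strand by itself, with no level.

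**Claim 1** *The units that feed a member $v$ of $V$ include at most one from each strand.*

Suppose $u$ and $u'$ both feed $v$, and $u$ precedes $u'$ on a strand. Then $\sigma(u)$ comes no later than $u'$, and hence before $v$. This contradicts the choice of $\sigma(u)$, and proves the claim.

**Roles.** An *address* consists of a name of $L$ bits, bits $z_0,\dots,z_{2L}$, and one field for each level $0,\dots,2L-1$, long enough to hold an encoded query. Its length is $b=O(L^5)$.

Put $\epsilon=1/256$. Independently make each strand

- an *address strand* with probability $1/(16L)$, in which case it receives a uniformly random colour from $\{1,\dots,b\}$;
- a *tag strand* with probability $\epsilon$;
- a *plain strand* otherwise.

Independently *select* each member of $V$ with probability $1/2$.

An *address unit* is a member of $V\cup U_0$ on an address strand, and it has the colour of that strand. A *tag unit* is a member $u$ of $V\cup U_0$ on a tag strand such that either $u\in U_0$, or $\sigma(u)$ exists and is an unselected member of $V$.

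The *profile* $S(v)$ of $v\in V_h$ is the set of levels at which its route meets a tag strand. Call $v$ *open* if it is selected, its strand is plain, its route meets no address strand, and $|S(v)|\le(2h+2)/64$. A tag unit $u$ that feeds $v$ is *useful* to $v$ if $v$ is open and $u$ either is an input unit or has level outside $S(v)$. Call $v\in V_h$ *rich* if at least $\epsilon D_h/64$ units are useful to it.

**Claim 2** *For some outcome, every member of $V$ is fed by address units of all $b$ colours, and the rich units have total worth at least $\epsilon\Lambda/64$.*

To prove this, mark in advance $D_h$ connections from $V\cup U_0$ into each $v\in V_h$, and give each the value $\lambda_h$. The total value is $\Lambda$. Set aside a marked connection $(u,v)$ if $\sigma(u)=v$, or if the strand of $u$ meets the route of $v$. By Claim 1 there are at most $n+2Ln$ of these. Their value is at most $3L^2n\le\Lambda/2$, since $\Lambda\ge KL^7n/4$.

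For any other marked connection $(u,v)$, with $v\in V_h$, consider three events.

1. The strand of $u$ is a tag strand. This has probability $\epsilon$.
2. The unit $v$ is selected and, if $u\in V$, the unit $\sigma(u)\in V-\{v\}$ is not. This has probability at least $1/4$.
3. The route of $v$ meets no address strand; its strands at the levels of $v$ and of $u$, where these exist, are not tag strands; and $|S(v)|\le(2h+2)/64$. Using Markov's inequality for the last condition, this fails with probability at most $1/8+2\epsilon+1/4<1/2$.

The events are independent, and together they make $u$ useful to $v$. Let $X$ be the total value of the marked connections $(u,v)$ with $u$ useful to $v$. Then $X\le\Lambda$ and $\mathbb EX\ge\epsilon\Lambda/16$.

By Claim 1, the probability that some member of $V$ misses a colour is at most

$$nb\exp\big(-KL^7/(16Lb)\big)\le\epsilon/32,$$

because $n\le2^L$, $b=O(L^5)$ and $K$ is large. Hence some outcome misses no colour and has $X\ge\epsilon\Lambda/32$. The units that are not rich contribute at most $\epsilon\Lambda/64$ to $X$, and each rich unit contributes at most its worth. This proves the claim. Fix such an outcome.

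**Groups.** Choose an absolute constant $\kappa\in(0,1)$ with $6\exp(-\epsilon/(384\kappa))\le1/200$. For each $h$, take $t$ maximal with $q^{2t}\le\kappa D_h$, and then $t'$ maximal with $q^{2t}2^{t'}\le\kappa D_h$. Since $q^2=O(L^3)$, we have $t\ge1$. Using $q\le s^4$ and $q^{4t}\ge q^{2t+2}>\kappa D_h$, we see that the index set $J_h=P^t\times\{0,1\}^{t'}$ satisfies

$$\kappa D_h/2<|J_h|\le\kappa D_h,\qquad s^t\ge(\kappa D_h)^{1/16}.\tag{3}$$

Give the tag units independent uniformly random tags. For a rich $v\in V_h$, the expected number of $J_h$-parts absent from the units useful to $v$ is at most

$$6|J_h|\exp\big(-\epsilon D_h/(384|J_h|)\big)\le|J_h|/200.$$

So Lemma 6 applies to these units with probability at least $1/2$. When it does, call $v$ *ready*, and let $J(v)\subseteq J_h$ be the set that the lemma provides. Fix the tags so that the ready units have worth at least $\epsilon\Lambda/128$.

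Put $\eta=\epsilon/1024$ and

$$g_h=\big\lceil\eta\min(2^h,D_h)^{1/40}\big\rceil.$$

From the ready units of $V_h$, form as many disjoint *groups* as possible, each consisting of $g_h$ units with the same profile. By (2), at most $2^{(h+1)/4}$ profiles occur. Each leaves over at most $g_h-1\le\eta2^{h/40}$ units, so at most $4\eta|V_h|$ units are left over in all. The groups therefore have total worth at least $\epsilon\Lambda/256$. Also, by (3) and because $D_h\ge K$,

$$\log(1+g_h/2)=\Omega(\lambda_h),\qquad16g_h^2\le64D_h^{1/20}\le s^t.\tag{4}$$

**The points.** Give the groups distinct names of $L$ bits. For a group $G\subseteq V_h$ and $j\in J_h$, let $k(G,j)$ be the number of $v\in G$ with $j\in J(v)$. We define one input vector for each triple $(G,j,y)$ with $k(G,j)\ge1$ and $y\in Y_{k(G,j)}$.

The query of the triple is $(J_h,j,a(y))$, which is a valid query by (4). Let $S$ be the common profile of the members of $G$. The address of the triple contains the name of $G$, and has $z_\ell=0$ for $\ell\in S$ and $z_\ell=1$ for $\ell\notin S$. Field $\ell$ is zero if $\ell\in S$, and holds the encoded query otherwise.

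Among the input units, an address unit of colour $r$ receives bit $r$ of the address. A tag unit receives 1 exactly when its tag matches the query. All others receive 0.

The mean of $k(G,j)$ over $j\in J_h$ is at least $g_h/2$. By Lemma 3, the convexity of $k\log(1+k)$, and (3) and (4), the number of triples for $G$ is

$$\Omega\big(|J_h|\,g_h\log(1+g_h/2)\big)=\Omega(g_hD_h\lambda_h).$$

There are thus $\Omega(\Lambda)$ triples. We show that the network can realize every classification of them. This also shows that their input vectors are distinct.

**The weights.** Fix a classification. For each pair $(G,j)$, use Lemma 3 to assign a line to every $v\in G$ with $j\in J(v)$, so that these lines cover exactly those $y$ for which $(G,j,y)$ has class 1. Say that $v$ *accepts* $(G,j,y)$ if $v\in G$, $j\in J(v)$, and $y$ lies on the line assigned to $v$ for $j$. The output unit should fire exactly when some unit accepts.

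For a member $v$ of a group, apply Lemma 6 to the affine functions of $a(y)$ that describe its lines. This gives an affine function $m_v$ of the outputs of the units useful to $v$. On a triple of its own group, if those units report whether their tags match the query, then $m_v\ge0$ exactly when $v$ accepts.

Write $x_u$ for the output of unit $u$. Each address unit in $V$ copies an address unit of the same colour that feeds it. By Claim 2 and induction, every address unit then outputs the correct bit, and every member of $V$ can read the whole address. Each unit of $T-V$ computes the OR of those of its tributaries that are not address units.

Now let $w\in V$ have level $\ell$ and not be an address unit. Let $F$ be the set of its tributaries that are tag units of level $\ell+1$. Let $F'$ be the set of its other tributaries that are not address units. Put

$$\rho_w=\sum_{u\in F}x_u-|F|z_{\ell+1}+(|F|+1)\sum_{u\in F'}x_u.$$

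Choose $K_1$ larger than all values of $2|\rho_w|+1$ and $|m_v|$ on binary arguments, for all $w$ and $v$. There are three cases.

**(i)** If $w$ is on a plain strand and in no group, it fires when $\rho_w-1/2\ge0$.

**(ii)** If $w$ is on a tag strand, it fires when $\rho_w-1/2+K_1\varphi_w\ge0$. For a tag unit, $\varphi_w$ is the form of Lemma 5 for its tag, applied to field $\ell$. For any other unit, $\varphi_w=-z_\ell$.

**(iii)** If $w$ is in a group, it fires when $(L+1)K_1\rho_w+m_w-K_1\Delta_w\ge0$. Here $\Delta_w$ is the Hamming distance between the name in the address and the name of the group of $w$, an affine function of the address.

All connections not mentioned have weight zero.

Fix a triple $(G,j,y)$, and let $S$ be the profile of $G$. Call a tag unit *busy* if it is an input unit or its level is outside $S$. Call a unit *live* if it lies on the route of an accepting unit. Since the members of $G$ are open and have profile $S$, no live unit lies on an address strand, or on a tag strand of level outside $S$.

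**Claim 3** *A busy unit outputs 1 exactly when its tag matches the query. A unit of $T$ that is neither busy nor an address unit outputs 1 exactly when it is live.*

We use induction along the topological order. The claim holds for input units by construction. A unit of $T-V$ has no tag units among its tributaries, so it fires exactly when one of them is live, as required.

Let $w\in V$ have level $\ell$ and not be an address unit. Suppose first that $w$ is on a tag strand and $\ell\notin S$. Then $|\varphi_w|\ge1/2$, and the sign of $\varphi_w$ decides the output. If $w$ is a tag unit, it is busy and reports whether its tag matches. Otherwise it outputs 0, and it is not live.

In all remaining cases, no member of $F'$ is busy. Indeed, a tag unit in $F'$ lies on the same strand as $w$, so its level is in $S$. We check that

$$\rho_w\ge1\text{ if some tributary of }w\text{ is live,}\qquad\rho_w\le0\text{ otherwise.}\tag{5}$$

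If $\ell+1\in S$, then $z_{\ell+1}=0$ and no member of $F$ is busy, so (5) follows from the induction hypothesis. If $\ell+1\notin S$, no member of $F$ is live, and the first two terms of $\rho_w$ have a sum between $-|F|$ and 0. Again (5) follows.

This settles case (i). It also settles case (ii), where now $\ell\in S$ and so $\varphi_w=0$.

In case (iii), $w$ is selected, so $F$ is empty. If a tributary is live, then $\rho_w\ge1$ and $w$ fires. Otherwise $\rho_w=0$. If $w\notin G$, then $\Delta_w\ge1$ and $w$ does not fire. If $w\in G$, then $\Delta_w=0$ and every unit useful to $w$ is busy, so $w$ fires exactly when it accepts. This proves the claim.

The output unit lies on every route, and it is neither an address unit nor a tag unit. By Claim 3 it fires exactly when some unit accepts. □

**Corollary 8** *Let $A$ be any architecture whose fan-ins $d_1\ge\dots\ge d_N$ are at least $K\lceil\log2W\rceil^7$. Then*

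$$cW\le c\,\Phi(d)\le\mathrm{VCdim}(T_{\mathbb B}(A))\le\mathrm{VCdim}(T_{\mathbb R}(A))=O(\Psi(d)).$$

*If also $d_N\ge N^\gamma$, where $0<\gamma\le1$, then both dimensions are $\Theta(\Psi(d))$, with constants depending only on $\gamma$.*

**Proof** For the lower bound, let $V$ contain all processing units.

The upper bound is the counting argument of [3]. Once the units before it are fixed, the unit of fan-in $d_i$ computes a class of VC-dimension at most $d_i+1$. Apply (1) to this unit with $x=1/(4i^2)$. If $M$ points are shattered, then

$$2^M\le e^{\pi^2M/24}\prod_i(4i^2)^{d_i+1}.$$

Since $e^{\pi^2/24}<2$, this gives $M=O(\Psi(d))$.

Finally, if $d_N\ge N^\gamma$, then $1+\min(i,d_i)\ge1+i^\gamma\ge(1+i)^\gamma$, so $\Phi(d)\ge\gamma\Psi(d)$. □

## 4 THE EFFECT OF THE WIRING

For smaller fan-ins, $\Phi$ and $\Psi$ can have different orders. The next theorem shows that this gap reflects a real difference between architectures.

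**Theorem 9** **(a)** *For every nonincreasing sequence $d$ of positive integers, some architecture $A$ with these fan-ins has $\mathrm{VCdim}(T_{\mathbb B}(A))=O(\Phi(d))$.*

**(b)** *For all integers $N\ge3$ and $D\ge16\log N$, some architecture $A$ with $N$ processing units of fan-in $D$ has $\mathrm{VCdim}(T_{\mathbb B}(A))=\Omega(ND\log N)$.*

**Proof** (a) Let the processing units form a path $v_1,\dots,v_N$, and let all other connections come from input units. For a given input vector, $v_i$ either has an output that does not depend on $v_{i-1}$, or else copies or negates $v_{i-1}$. The sign of one weight decides between copying and negating. The input vectors that force $v_i$ to be 0, and those that force it to be 1, form two halfspaces in at most $d_i$ coordinates. The unit $v_1$ is always forced.

Take a shattered set of $M$ binary vectors. For $i=N,\dots,1$ in turn, remove the remaining points that lie in each of the two halfspaces of $v_i$. This splits the set into $2N$ pieces, some perhaps empty, and the network's output is constant on each piece.

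We count these splittings using Chow's argument [15]. Fix the earlier pieces, and consider the next piece $Z$, belonging to $v_i$. Some affine function $f$ of the relevant coordinates is positive on $Z$ and negative on the other remaining points. Thus $Z$ is the unique subset of the remaining points that maximizes the sum of $f$. It is therefore determined by its size $m$ and by the sum of its points in those coordinates. There are at most $(m+1)^{d_i}$ such sums, so

$$\sum_Z2^{-|Z|/4}\le\sum_{m\ge0}(m+1)^{d_i}2^{-m/4}=(1+d_i)^{O(d_i)}.$$

By (1) with $x=1/(16i^2)$, the left side is also at most $(1+i)^{O(d_i)}e^{M/(16i^2)}$.

Multiply the smaller of these bounds over all $2N$ steps. The sizes of the pieces sum to $M$, so the number of splittings is at most

$$2^{M/4}e^{\pi^2M/48}2^{O(\Phi(d))}\le2^{0.6M+O(\Phi(d))}.$$

Each splitting gives at most $2^{2N}$ classifications, and $N\le\Phi(d)$. Hence $M=O(\Phi(d))$.

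(b) Let $k=\lfloor N/3\rfloor$, and take $D$ input units. Use at most $D/2$ of them to write a point $y\in Y_k$ in binary. Exactly one of the others, say the $j$-th, is set to 1. Given a classification of the pairs $(j,y)$, let $\beta_{ij}$ be the intercepts that Lemma 3 provides for each $j$. Since the slopes do not depend on $j$, the integer $y_2-\alpha_iy_1-\beta_{ij}$ is a linear function of the input vector.

For each $i\le k$, let two units test whether this integer is at least 0 and at least 1. The difference of their outputs indicates whether $y$ is on line $i$. A third unit tests whether that difference, plus the output of the previous third unit if there is one, is at least 1. The last of these units computes the classification. Append any spare units as copies of it, and complete the fan-ins with connections of weight zero from the inputs. This architecture shatters at least $D|Y_k|/2$ points. □

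So, for fan-ins as in Corollary 8 and binary inputs, the least VC-dimension over all wirings is $\Theta(\Phi(d))$. If these fan-ins all equal $D$ and $N\ge3$, the least is $\Theta(W\log\min(N,D))$ and the greatest is $\Theta(W\log N)$. The two have the same order exactly when $\log D=\Omega(\log N)$.

## 5 NETWORKS WITH SMALL FAN-IN

Some condition on fan-in is necessary. A completely connected two-layer network with at most $\frac12\log W$ binary inputs has VC-dimension at most $\sqrt W$. One might hope for a general formula that corrects for such bottlenecks, perhaps by means of minimum cuts. We show that no efficiently computable formula comes close, unless P = NP.

Approximating the VC-dimension is known to be hard for classes given by a circuit [16] or by a table [17]. Here only the graph is given, and every weight is free.

**Theorem 10** *There is a constant $\alpha>0$ such that it is NP-hard to approximate $\mathrm{VCdim}(T_{\mathbb B}(A))$ within a factor $W^\alpha$. This holds even for architectures with four layers of processing units and all fan-ins at least $\alpha\log W$.*

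We use two known results.

- For some $\delta\in(0,1)$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\delta$ of the edges monochromatic [18].
- There is a constant $\Delta$ such that, for every $m$, one can construct in polynomial time a $\Delta$-regular multigraph on $m$ vertices whose transition matrix is within $\delta/8$, in operator norm, of the matrix with all entries $1/m$ [19].

Enlarging a gap by walks on such a multigraph is an idea from [20].

**Proof** Take a graph with $m$ edges and no isolated vertices, and put $t=\lceil\log m\rceil$. For each $r\le t$, take two input units. For each $r$ and each vertex $a$, take two first-layer units fed by these inputs, and one second-layer unit fed by those two. This gadget can compute any function $f_{r,a}:\{0,1\}^2\to\{0,1\}$.

Identify the vertices of the multigraph with the edges of the given graph. There are $R=m\Delta^{t-1}$ walks $\pi=(e_1,\dots,e_t)$, counted with multiplicity. For each walk, take a new input unit $x_\pi$ and $4^t$ third-layer units. Each of these is fed by $x_\pi$ and by the $2t$ gadget outputs $f_{r,a}$ with $a\in e_r$. All third-layer units feed the output unit. The architecture has size polynomial in $m$.

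Suppose the graph is 3-colourable. Assign the functions $x_1$, $x_2$ and $x_1\oplus x_2$ to the three colours. The two functions on any edge then form a bijection of $\{0,1\}^2$. For each $\pi$, consider the $4^t$ input vectors in which $x_\pi$ is the only walk input equal to 1. Each third-layer unit of $\pi$ can recognize one of them. So the VC-dimension is at least $R4^t$.

Suppose instead that every colouring leaves at least a fraction $\delta$ of the edges monochromatic. Fix the gadget functions. For an edge $e=\{a,a'\}$, put $p_r(e)=1$ if $(f_{r,a},f_{r,a'})$ is a bijection, and $p_r(e)=3/4$ otherwise. In a bijection both functions are balanced, and they are neither equal nor complementary. The six balanced functions form three complementary pairs. Treat these pairs as colours, and colour the vertices with unbalanced functions arbitrarily. It follows that each $p_r$ has mean at most $1-\delta/4$.

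Let $Q$ be the transition matrix, and let $E_r$ be the diagonal matrix with entries $\sqrt{p_r(e)}$. Then $\|E_rQE_{r+1}\|\le(1-\delta/4)+\delta/8$. Hence

$$\frac1R\sum_\pi\prod_rp_r(e_r)=\frac1m\mathbf 1^{\mathsf T}E_1\Big(\prod_{r<t}E_rQE_{r+1}\Big)E_t\mathbf 1\le(1-\delta/8)^{t-1}.$$

The third-layer units of $\pi$ all see the same vector, which takes at most $2\cdot4^t\prod_rp_r(e_r)$ values. So the network thresholds a member of a fixed vector space of dimension

$$D\le1+2R4^t(1-\delta/8)^{t-1}.$$

There are at most $16^{2mt}$ choices of the gadget functions. By (1) with $x=1/2$, a shattered set of size $M$ satisfies $2^M\le16^{2mt}2^De^{M/2}$. Therefore

$$M=O(mt+D)=O\big(R4^t(1-\delta/8)^t\big).$$

The bounds in the two cases differ by a factor $m^{\Omega(1)}$. For a suitable $\alpha\in(0,1/2)$ and all large $m$, this factor exceeds $W^{7\alpha}$.

Finally, connect $\lceil2\alpha\log W\rceil$ new input units to every processing unit. Fixing their values only shifts thresholds. So the VC-dimension does not decrease, and it increases by a factor of at most $2W^{2\alpha}$. The new architecture has $W'\le W^2$ weights and fan-ins at least $\alpha\log W'$. For large $m$, the remaining gap exceeds $(W')^{2\alpha}$. □

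## 6 CONCLUSIONS

Every feed-forward threshold architecture with fan-in at least a constant times $\log^7W$ has VC-dimension $\Omega(W)$. At fixed small error and failure probability, it therefore needs $\Omega(W)$ training examples in the worst case. If the fan-ins are also at least a fixed power of the number of units, they determine the order of the sample size, and no choice of depth or connections can change it. As observed in [1], such lower bounds also hold for sigmoid units, which can imitate threshold units on any finite set.

We have not optimized the constants, which are large, or the exponent 7. Section 5 shows that the exponent cannot be less than 1, and it remains open whether a large constant times $\log W$ suffices. It is also open whether the wiring's effect between $\Phi(d)$ and $\Psi(d)$ can be computed efficiently, up to a constant factor, for the architectures of Corollary 8.
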